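# Collaborative Contextual Bandits, One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CoLin, the collaborative contextual bandit algorithm of Wu, Wang, Gu and Wang, has a regret bound that depends on the influence weights among users. Its analysis imports two results, a self-normalized concentration inequality and the elliptical potential lemma. The shortest proofs of the first that we know integrate over the whole parameter space.

In this paper, we prove the regret bound without that integration and without citing either result. In suitable coordinates, a trial changes one entry of the design matrix and one coordinate of the error. The first change gives the potential bound, and the second is a log-ratio of two normal densities on the real line, up to their normalizing constants. The proof keeps the original constants, holds at all horizons simultaneously, and covers every positive regularization parameter.

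**CCS Concepts**

•Theory of computation → Regret bounds; Online learning theory

**Keywords**

Collaborative bandits; regret analysis; self-normalized concentration

## 1. INTRODUCTION

A recommender system can learn about one user from the feedback of that user's peers. Wu et al. [17] model this by making each payoff a weighted average of linear preferences over a known user graph. Their main result, Theorem 1 of [17], bounds the regret of an upper confidence bound algorithm, CoLin, in terms of the squared weights of the graph.

However, most of the work in that theorem is done by two results of Abbasi-Yadkori et al. [1]. One controls the estimation error by averaging a family of martingales against a multivariate Gaussian. The other controls the exploration bonuses by following a determinant through rank-one updates. A self-contained proof along these lines has to carry out both calculations.

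In this work, we show that the second calculation is enough. The change of coordinates that evaluates the determinant also makes the update of the estimation error one-dimensional. The confidence bound then follows from the identity for a product of two sums of two squares, the fact that a density integrates to one, and Markov's inequality at a stopping time. We also repair a step of the original proof that fails under weak regularization.

## 2. RELATED WORK

Time-uniform confidence bounds from likelihood ratios and their mixtures go back to Ville [15] and Robbins [14]. Mixtures were developed for self-normalized processes in [6] and applied to linear bandits in [1]; see Chapters 19 and 20 of [12]. Other derivations use PAC-Bayes inequalities [19] or the regret bound of an auxiliary forecaster [3, 4]. Our passage from confidence to regret is the standard optimism and potential argument [1, 5, 12].

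Following the estimation error one observation at a time is also an old idea. Lai and Wei [11] use it for asymptotic rates. Dani et al. [5] combine it with Freedman's inequality and obtain a larger radius than the one needed here. Summed over trials, our Eq (10) is equivalent to the ridge regression identity of Zhdanov and Vovk [18], who prove it by Gaussian integration and trace it to [2]. Plane rotations are a classical way to update least squares [8], and Mayo [13] uses related reflections to control a whitened sum. Janz [9] verifies a Bennett-type supermartingale step by step for bounded increments, and derives its Gaussian analogue by mixing.

The closest work, and the simplest earlier route that we know, is that of Kirschner et al. [10]. They apply the prior-posterior ratio martingale of [16] to a Gaussian prior and obtain the confidence bound in our Lemma 1; see also Flynn et al. [7]. They also express that martingale as a product of predictive density ratios. Our martingale is the same process, so neither it nor the bound is new. Our contribution is the shorter derivation, which reads both off the determinant step and needs no prior, posterior or mixture.

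## 3. METHODOLOGY

We first fix the model and the algorithm of [17], and then state the estimation and regret bounds. Complete proofs are in the Appendix.

### 3.1 The Collaborative Setting

There are $N$ users with unknown parameters $\boldsymbol\theta_j\in\mathbb R^d$, where $\|\boldsymbol\theta_j\|\le1$. The influence of user $j$ on user $i$ is a known weight $w_{ij}\ge0$, and $\sum_j w_{ij}=1$. At trial $t$, a user $u_t$ arrives with a finite nonempty set of arms whose contexts satisfy $\|\mathbf x_{t,a}\|\le1$. The user and the contexts may depend arbitrarily on the past. Arm $a$ pays

$$r_{t,a}=\sum_{j=1}^N w_{u_tj}\,\mathbf x_{t,a}^\top\boldsymbol\theta_j+\epsilon_t. \tag{1}$$

The learner chooses $a_t$ and observes $r_{t,a_t}$. Let $\mathcal F_{t-1}$ be the history up to and including the choice of $a_t$. Given $\mathcal F_{t-1}$, the noise $\epsilon_t$ has law $N(0,\sigma^2)$. With $a_t^*$ an arm of largest mean payoff, the regret is

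$$\mathbf R(T)=\sum_{t=1}^T R_t,\qquad R_t=r_{t,a_t^*}-r_{t,a_t}. \tag{2}$$

As in [17], the noise cancels and $R_t$ is a difference of mean payoffs.

Put $D=dN$ and stack the parameters and weighted contexts as

$$\boldsymbol\vartheta^*=(\boldsymbol\theta_1^\top,\dots,\boldsymbol\theta_N^\top)^\top,\qquad \mathbf z_{t,a}=(w_{u_t1}\mathbf x_{t,a}^\top,\dots,w_{u_tN}\mathbf x_{t,a}^\top)^\top .$$

The vector $\mathbf z_{t,a}\in\mathbb R^D$ is the one written $vec(\mathring{\mathbf X}\mathbf W^\top)$ in [17]. We use the graph only through

$$r_{t,a}=\mathbf z_{t,a}^\top\boldsymbol\vartheta^*+\epsilon_t,\qquad |\mathbf z_{t,a}^\top\boldsymbol\vartheta^*|\le1,\qquad \|\mathbf z_{t,a}\|^2\le\sum_{j=1}^N w_{u_tj}^2. \tag{3}$$

### 3.2 The CoLin Algorithm

Fix $\lambda>0$ and $\delta\in(0,1)$. Write $\mathbf z_t=\mathbf z_{t,a_t}$ and $\|\mathbf y\|_{\mathbf A}^2=\mathbf y^\top\mathbf A\mathbf y$. After $t\ge0$ trials, the ridge estimate is given by

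$$\mathbf A_t=\lambda\mathbf I+\sum_{k=1}^t\mathbf z_k\mathbf z_k^\top,\qquad \mathbf b_t=\sum_{k=1}^t r_{k,a_k}\mathbf z_k,\qquad \hat{\boldsymbol\vartheta}_t=\mathbf A_t^{-1}\mathbf b_t. \tag{4}$$

Define the nondecreasing sequences

$$\gamma_t=D\ln\Big(1+\frac{\sum_{k=1}^t\sum_{j=1}^N w_{u_kj}^2}{\lambda D}\Big),\qquad \alpha_t=\max\{1,\sigma\}\sqrt{\gamma_t-2\ln\delta}+\sqrt\lambda\,\|\boldsymbol\vartheta^*\|. \tag{5}$$

At trial $t$, CoLin chooses an arm that maximizes the index

$$U_t(a)=\mathbf z_{t,a}^\top\hat{\boldsymbol\vartheta}_{t-1}+\alpha_t\|\mathbf z_{t,a}\|_{\mathbf A_{t-1}^{-1}}. \tag{6}$$

For $\sigma\le1$, $\alpha_t$ is exactly the radius of [17]. That paper leaves the noise scale implicit, and Section 4.2 shows that a radius independent of $\sigma$ cannot serve all noise levels. The proofs are unchanged if $\|\boldsymbol\vartheta^*\|$ in Eq (5) is replaced by a known upper bound, such as $\sqrt N$.

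### 3.3 Regret Analysis

We begin with the estimation error.

**Lemma 1:** *With probability at least $1-\delta$, for all $t\ge0$,*

$$\|\hat{\boldsymbol\vartheta}_t-\boldsymbol\vartheta^*\|_{\mathbf A_t}^2\le\lambda\|\boldsymbol\vartheta^*\|^2+\sigma^2(\gamma_t-2\ln\delta)\le\alpha_t^2 .$$

The main theorem of [17] holds on the same event.

**Theorem 1:** *With probability at least $1-\delta$, for all $T\ge1$, the regret of CoLin obeys*

$$\mathbf R(T)\le2\alpha_T\sqrt{2dNT\ln\Big(1+\frac{\sum_{t=1}^T\sum_{j=1}^N w_{u_tj}^2}{\lambda dN}\Big)}. \tag{7}$$

The idea is to view trial $t$ in coordinates where $\mathbf A_{t-1}=\mathbf I$ and $\mathbf z_t=(s,0,\dots,0)^\top$. One diagonal entry of the design matrix moves from $1$ to $1+s^2$. One coordinate of $\mathbf A(\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta^*)$ moves from some value $v$ to $v+s\epsilon$. Nothing else changes, and the remaining algebra is

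$$(v+s\epsilon)^2+(\epsilon-sv)^2=(1+s^2)(v^2+\epsilon^2). \tag{8}$$

The dependence on the graph is that of [17]. For isolated users, the logarithm in Eq (7) is $\ln(1+\frac{T}{\lambda dN})$. For uniform influence, it falls to $\ln(1+\frac{T}{\lambda dN^2})$.

## 4. COMPARISONS

### 4.1 Comparison with earlier proofs

Table 1 lists the steps in which three routes to Theorem 1 differ, once all cited results are written out. All three also use the AM-GM inequality, a stopping argument, optimism and Cauchy-Schwarz.

**Table 1: Steps in a self-contained proof of Theorem 1.**

| Step | Mixture [1, 12, 17] | Posterior ratio [10], then regret as in [1] | This paper |
|---|---|---|---|
| Auxiliary law on $\mathbb R^D$ | Gaussian mixing law | Gaussian prior | None |
| Martingale property | One martingale per direction, then Fubini | One likelihood ratio per parameter, then Fubini | A density on $\mathbb R$ integrates to one |
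| Link to the estimation error | Gaussian integral on $\mathbb R^D$ | Gaussian posterior and its normalizer | Eq (8) |
| Regularization bias | Separate estimate | Initial value | Initial value |
| Rank-one determinant step | Separate, for regret only | Separate, for regret only | Serves both confidence and regret |

The other two routes need the rank-one step in any case. Our proof keeps that step and replaces their whole calculation over the parameter space with Eq (8). The mixture argument also covers sub-Gaussian noise, which lies outside the model of [17]. The Appendix recovers that case with one scalar average.

### 4.2 Comparison with the original statement

*Regularization.* Write $s_t=\|\mathbf z_t\|_{\mathbf A_{t-1}^{-1}}$. The proof in [17] uses $\sum_{t\le T}s_t^2\le2\ln\det(\mathbf A_T/\lambda)$, which can fail for small $\lambda$. For isolated users, a unit context, $T=1$ and $\lambda=0.2$ (the value in its simulations), it reads $5\le2\ln6$. The usual remedy is to truncate $R_t$ and assume a radius of at least one [12]. We also truncate, and observe that $\alpha_T>1$ holds automatically whenever truncation is needed. Thus Eq (7) holds for every $\lambda>0$.

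*Noise scale.* Suppose the factor $\max\{1,\sigma\}$ is dropped from Eq (5). Take $N=d=\lambda=\boldsymbol\theta_1=1$ and $\delta<1/2$, with contexts $0$ and $1$ at every trial. Fix $T$ so large that $T-1$ exceeds the right side of Eq (7). CoLin first plays context $1$. If $\epsilon_1<-1-\sqrt2\alpha_T$, the index $(1+\epsilon_1)/2+\alpha_t/\sqrt2$ of that context stays negative through trial $T$, so $\mathbf R(T)=T-1$. The probability of this event tends to $1/2$ as $\sigma\to\infty$. The original statement therefore needs a normalization of the noise.

## 5. CONCLUSIONS

We gave a self-contained proof of the CoLin regret bound with its original constants. A single change of coordinates supplies both the potential bound and the confidence bound. Since the graph enters only through Eq (3), the same proof applies to ordinary linear bandits, which are the case $N=1$.

## APPENDIX

**Proof of Lemma 1:**

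Let $\mathbf g_t=\mathbf A_t(\hat{\boldsymbol\vartheta}_t-\boldsymbol\vartheta^*)=\mathbf b_t-\mathbf A_t\boldsymbol\vartheta^*$. The quantity to bound is $\Phi_t=\mathbf g_t^\top\mathbf A_t^{-1}\mathbf g_t$. By Eqs (3) and (4),

$$\mathbf g_t=\mathbf g_{t-1}+\epsilon_t\mathbf z_t,\qquad \Phi_0=\lambda\|\boldsymbol\vartheta^*\|^2 .$$

Define the $\mathcal F_{t-1}$-measurable numbers

$$s_t=\|\mathbf z_t\|_{\mathbf A_{t-1}^{-1}},\qquad m_t=\mathbf z_t^\top\mathbf A_{t-1}^{-1}\mathbf g_{t-1},\qquad \ell_t=\ln(1+s_t^2).$$

*(1) A trial changes one coordinate.* Fix $t$ and an outcome. For invertible $\mathbf Q$, the substitution $(\mathbf z,\mathbf g,\mathbf A)\mapsto(\mathbf Q\mathbf z,\mathbf Q\mathbf g,\mathbf Q\mathbf A\mathbf Q^\top)$ preserves the updates of $\mathbf A$ and $\mathbf g$, the numbers $\Phi_{t-1},\Phi_t,s_t,m_t$, and the ratio $\det\mathbf A_t/\det\mathbf A_{t-1}$. Taking $\mathbf Q$ to be $\mathbf A_{t-1}^{-1/2}$ followed by a suitable orthogonal map, we may compute these quantities with

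$$\mathbf A_{t-1}=\mathbf I,\qquad \mathbf z_t=(s_t,0,\dots,0)^\top,\qquad \mathbf A_t=\mathrm{diag}(1+s_t^2,1,\dots,1).$$

The determinant ratio is therefore $e^{\ell_t}$. For the original matrices, telescoping, AM-GM on the eigenvalues, and Eq (3) give

$$\sum_{k=1}^t\ell_k=\ln\det\frac{\mathbf A_t}{\lambda}\le D\ln\frac{\mathrm{tr}\,\mathbf A_t}{\lambda D}\le\gamma_t. \tag{9}$$

In the new coordinates, let $v$ be the first entry of $\mathbf g_{t-1}$, so that $m_t=s_tv$. This entry becomes $v+s_t\epsilon_t$ and the others stay fixed. By Eq (8),

$$\Phi_t-\Phi_{t-1}=\frac{(v+s_t\epsilon_t)^2}{1+s_t^2}-v^2=\epsilon_t^2-\frac{(\epsilon_t-m_t)^2}{1+s_t^2}. \tag{10}$$

*(2) The change gives a density ratio.* If $\sigma=0$, Eq (10) gives $\Phi_t\le\Phi_0$ and we are done. Otherwise, let $p$ and $q_t$ be the densities of $N(0,\sigma^2)$ and $N(m_t,\sigma^2(1+s_t^2))$. Eq (10) says that

$$\exp\Big(\frac{\Phi_t-\Phi_{t-1}}{2\sigma^2}-\frac{\ell_t}{2}\Big)=\frac{q_t(\epsilon_t)}{p(\epsilon_t)}. \tag{11}$$

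Given $\mathcal F_{t-1}$, the right side has mean $\int q_t=1$. Hence

$$M_t=\exp\Big(\frac{\Phi_t-\Phi_0}{2\sigma^2}-\frac12\sum_{k=1}^t\ell_k\Big)$$

is a positive martingale with $M_0=1$. Let $\tau$ be the first time that $M_t\ge1/\delta$. For every $n$, Markov's inequality gives $\Pr(\tau\le n)\le\delta\,\mathbb E M_{\min(\tau,n)}=\delta$. So, with probability at least $1-\delta$, we have $M_t<1/\delta$ for all $t$. Taking logarithms and using Eq (9),

$$\Phi_t\le\lambda\|\boldsymbol\vartheta^*\|^2+\sigma^2(\gamma_t-2\ln\delta)\le\alpha_t^2 .\qquad\square$$

**Proof of Theorem 1:**

Work on the event of Lemma 1, and let $t\le T$. By Cauchy-Schwarz and $\alpha_{t-1}\le\alpha_t$, every $\mathbf z$ satisfies $|\mathbf z^\top(\hat{\boldsymbol\vartheta}_{t-1}-\boldsymbol\vartheta^*)|\le\alpha_t\|\mathbf z\|_{\mathbf A_{t-1}^{-1}}$. Therefore

$$\mathbf z_{t,a_t^*}^\top\boldsymbol\vartheta^*\le U_t(a_t^*)\le U_t(a_t)\le\mathbf z_t^\top\boldsymbol\vartheta^*+2\alpha_ts_t,$$

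so $0\le R_t\le2\alpha_Ts_t$. Also $R_t\le2$ by Eq (3). There are two cases.

- If $\ell_t\le1$, then $s_t^2=e^{\ell_t}-1\le2\ell_t$, so $R_t^2\le8\alpha_T^2\ell_t$.
- If $\ell_t>1$, then $\alpha_T^2\ge\gamma_T\ge\ell_t>1$ by Eqs (5) and (9), so $R_t^2\le4\le8\alpha_T^2\ell_t$.

Cauchy-Schwarz and Eq (9) now give

$$\mathbf R(T)\le\sqrt{T\sum_{t=1}^TR_t^2}\le\sqrt{8\alpha_T^2T\gamma_T}=2\alpha_T\sqrt{2T\gamma_T},$$

which is Eq (7). $\square$

**Extension to sub-Gaussian noise:**

This part is not needed for Theorem 1. Assume only that $\mathbb E[e^{c\epsilon_t}\mid\mathcal F_{t-1}]\le e^{c^2\sigma^2/2}$ for all real $c$, where $\sigma>0$. By the middle expression in Eq (10), the left side of Eq (11) has the form $C\exp((\mu+\nu\epsilon_t)^2/2)$, with $C>0$, $\mu$ and $\nu$ fixed given $\mathcal F_{t-1}$. For an independent standard normal scalar $\xi$, we have $e^{y^2/2}=\mathbb E_\xi e^{\xi y}$. By Tonelli's theorem, the conditional mean of that left side is at most

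$$C\,\mathbb E_\xi\exp\big(\mu\xi+\nu^2\sigma^2\xi^2/2\big).$$

Gaussian noise attains this value, so it equals one by Eq (11). Thus $M_t$ is a supermartingale, $\mathbb E M_{\min(\tau,n)}\le1$, and both proofs go through. $\square$
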